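# EFFICIENCY BOUNDS FOR SHARDED STREAMS OF HEAVY-TAILED COUNTS

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\mathbb{E}f(X)$ from $N$ i.i.d. counts when each count is scattered through an arbitrarily ordered stream and only $B$ bits can be kept. Without a memory limit, the difficulty is measured by the variance of $f$. We show that the cost of the limit is measured by the variance of a *slope* of $f$: the tangent slope $f(x)-f(x-1)$ for one pass, and the chord slope $(f(x)-f(0))/x$ for two or more. The result holds for every integrable $f$, near any nonincreasing reference distribution with power-type tails and finite variance. As $B\to\infty$ with a fixed number of passes, the minimax squared error is at least a constant times the slope variance over $B$, whatever $N$ may be. Conversely, once $B$ exceeds a multiple of $\log^3N$, a nested form of streaming buckets reproduces the full-data average to within this bound, apart from a logarithmic weight inside the variance. The constants do not depend on $f$. As consequences, only affine $f$ admit root-$N$ accuracy with sublinear memory and a bounded number of passes, and we determine exactly which moments of order above one of a power law can be estimated at rate $B^{-1/2}$.

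## 1. Introduction.

The clicks of a single user are spread over many days and many machines. Chamandy, Muralidharan, Najmi and Naidu (2012) call such units *sharded*, and point out that even the sum of squared unit totals is then out of reach. They concentrate on smooth functions of means, and show that $b$ replicate sums estimate the variance of such a statistic with relative variance about $2/b$. The kurtosis, which would govern a variance computed from $b$ whole units, does not appear in this formula.

Their work leaves a basic question open: how well can anything *other* than a function of means be estimated from sharded data? We answer it for averages of functions of heavy-tailed counts. Three variances are involved.

1. *Whole units.* If complete units are stored, the error is governed by the variance of $f(X)$.
   E.g. Estimating $\mathbb{E}X^2$ at the square-root rate calls for four moments.
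2. *Sharded units, one pass.* The cost of limited memory is governed by the variance of $f(X)-f(X-1)$.
   E.g. For $\mathbb{E}X^2$ this slope is $2X-1$, so fourth moments play no part.
3. *Sharded units, several passes.* The cost is governed by the variance of $(f(X)-f(0))/X$.
   E.g. For the fraction of users with at least $u$ clicks, under a power law, this is smaller than the previous variance by a factor of order $u$.

### 1.1. *Mathematical framing.*

Units $1,\dots,N$ have i.i.d. counts $X_1,\dots,X_N$ with law $G$ on $\{0,1,2,\dots\}$. The stream is a list of labels in which $i$ occurs $X_i$ times. Its order may be random and may depend on the counts. It is the same in every pass, and does not depend on the algorithm's randomness.

A *$P$-pass, $B$-bit algorithm* has a state with at most $2^B$ values. On reading a label it updates the state by an arbitrary rule, which may use the pass number, a random seed and fresh coin tosses. Its output is a function of the final state and the seed. The seed, which stands for the hash functions, is free and may be of any length. Computation is not restricted.

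Fix a strictly positive, nonincreasing probability mass function $p$, and a function $f$ with $\sum p|f|<\infty$. The model and the parameter are

$$\mathcal P=\{G: G(x)\le 2p(x)\text{ for all }x\},\qquad \theta(G)=\sum_xG(x)f(x).$$

Let $R_P(N,B)$ be the infimum of those $\varepsilon$ for which some $P$-pass, $B$-bit algorithm has $\mathbb P\{|\hat\theta-\theta(G)|>\varepsilon\}\le1/4$ for every $G\in\mathcal P$ and every ordering.

An unsubscripted $X$ has law $p$. We write $\pi=\mathbb P\{X\ge1\}$, and use $\mathbb E_+$ and $\mathsf{Var}_+$ for moments given $X\ge1$. For $x\ge1$ define the tangent and chord slopes

$$\nabla_1f(x)=f(x)-f(x-1),\qquad \nabla_2f(x)=\frac{f(x)-f(0)}{x}.$$

For $P=1,2$ put

$$V_P=\mathsf{Var}_+\big(\nabla_Pf(X)\big),\qquad V_P^*=\inf_c\ \mathbb E_+\big[(\nabla_Pf(X)-c)^2(1+\log X)^5\big]. \tag{1}$$

These may be infinite. Our matching bounds use the following tail condition.

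**(T)** $\mathbb EX^2<\infty$, and there are $A\ge1$ and $\beta\ge2$ such that $A^{-1}(y/x)^2\le p(x)/p(y)\le A(y/x)^\beta$ whenever $1\le x\le y$.

By Potter's bounds, (T) holds if $p$ is regularly varying and has finite variance. Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and may change from line to line. Logarithms are natural.

### 1.2. *Practical example.*

Let $p(x)\asymp x^{-\alpha-1}$ with $\alpha>2$. For $u\ge2$ and $1<k<\alpha$, direct calculation gives the following.

| $f(x)$ | $\mathsf{Var}f(X)$ | $V_1$ | $V_2$ |
|---|---|---|---|
| $\mathbb 1\{x\ge u\}$ | $\asymp u^{-\alpha}$ | $\asymp u^{-\alpha-1}$ | $\asymp u^{-\alpha-2}$ |
| $x^k$ | finite iff $k<\alpha/2$ | finite iff $k<1+\alpha/2$ | finite iff $k<1+\alpha/2$ |
| $(-1)^xx^k$ | finite iff $k<\alpha/2$ | finite iff $k<\alpha/2$ | finite iff $k<1+\alpha/2$ |

An obvious response to sharding is to reassemble a random subsample of units. The table shows that this can be arbitrarily inefficient. It also shows that a second pass can be worth more than any constant factor of memory.

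### 1.3. *Costs and constraints.*

The memory needed to approximate $\sum_if(X_i)$ has mostly been studied for worst-case counts, beginning with Alon, Matias and Szegedy (1999). For powers there are nearly matching bounds (Bar-Yossef et al., 2004; Indyk and Woodruff, 2005). The square has recently been treated with more precision (Braverman and Zamir, 2025; Swartworth, Woodruff and Zhou, 2026).

The closest work on general $f$ consists of the zero-one laws of Braverman and Ostrovsky (2010) and of Braverman, Chestnut, Woodruff and Yang (2016). These decide, for nearly all $f$, whether a worst-case relative approximation is possible in very small space. The latter paper finds that local regularity of $f$ matters for one pass and not for two. Our two slopes are a quantitative, distribution-specific counterpart of that finding. Cohen, Geri and Pagh (2020) give upper bounds beyond the worst case by weighted sampling, and the chord slope is what one would expect from sampling units in proportion to $X_i^2$ (Monemizadeh and Woodruff, 2010).

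On the statistical side, Hadar, Liu, Polyanskiy and Shayevitz (2019) obtain the $1/B$ law for a Gaussian or binary correlation shared between two machines. Multi-pass bounds are also known for particular stochastic testing problems (Braverman et al., 2024). We know of no earlier result that identifies the coefficient of $1/B$ as a functional of a general $f$.

### 1.4. *Looking ahead.*

Section 2 constructs the estimators. Section 3 gives two inequalities that bind all algorithms. Section 4 combines these into the main theorem and derives its consequences. All proofs are in the Appendix.

## 2. Nested buckets.

A bucket of $4^j$ units reveals each of its members up to noise of order $2^j$. A fixed number of buckets can therefore measure a few units exactly or many units roughly. We do both, and use each level to correct the bias of the next. Medians over repeated bucketings are due to Charikar, Chen and Farach-Colton (2004), and their use on nested samples to Indyk and Woodruff (2005). The correction is in the manner of double sampling (Neyman, 1938) and multilevel Monte Carlo (Giles, 2008).

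Assume (T). Fix an integer $b\ge1$ and a perfect square $K\ge64\,\mathbb EX^2$. For $j\ge0$ let

$$m_j=2\lceil b/(j+4)^4\rceil,\qquad n_j=4^jm_j,\qquad s_j=8\sqrt K\,2^j,$$

and let $r_j$ be the least odd integer that is at least $\beta j+2$. Then $n_j\le n_{j+1}\le4n_j$.

Let $L$ be the least index with $n_L\ge N$. Add $n_L-N$ dummy units with count zero, and call the enlarged population $I_L$. For $j=L,\dots,1$, use the seed to draw a simple random sample $I_{j-1}\subset I_j$ of size $n_{j-1}$.

At level $0$ we count each unit of $I_0$ separately. At level $j\ge1$ we draw $r_j$ independent uniform partitions of $I_j$ into $m_j$ numbered buckets of size $4^j$, and count the records falling in each bucket. These counters are plain sums, so they can be accumulated in any order and merged across machines. They are stored in a self-delimiting code that uses at most $1+2\log_2(1+z)$ bits for the value $z$.

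Pair the buckets of each partition by their numbers. For $i\in I_j$, subtract from the total of $i$'s bucket the total of its partner, and let $M_{ij}$ be the median of this difference over the $r_j$ partitions.

### 2.1. *One-pass estimator.*

Choose a constant $c$ and put $\tilde f(x)=f(x)-f(0)-cx$. Define

$$y_{i0}=\tilde f(X_i),\qquad y_{ij}=\tilde f\big((M_{ij}-s_j)_+\big)\quad(j\ge1).$$

Subtracting $s_j$ pushes the errors toward small counts, where $p$ is larger. Write $\mathrm{av}_j$ for the average over $i\in I_j$, and set

$$\hat\theta_1=f(0)+c\bar X+\frac{n_L}{N}\Big[\mathrm{av}_L(y_{iL})+\sum_{j=1}^L\mathrm{av}_{j-1}(y_{i,j-1}-y_{ij})\Big]. \tag{2}$$

The sample mean $\bar X$ can be read from the top level.

### 2.2. *Two-pass estimator.*

In a second pass, count exactly each unit that has $M_{ij}>2s_j$ at some level $j\ge1$. Their labels need not be stored, since the first-pass counters and the seed determine them. Define $\hat\theta_2$ by (2) with

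$$y_{i0}=\tilde f(X_i),\qquad y_{ij}=\tilde f(X_i)\mathbb 1\{M_{ij}>2s_j\}\quad(j\ge1).$$

Neither pass depends on $f$, so the estimand may be chosen afterwards. If the code outgrows $B$ bits, the algorithm gives up and reports zero. Let $\bar\theta_N=N^{-1}\sum_{i\le N}f(X_i)$ be the full-data estimator.

**PROPOSITION 1.** *Assume* (T) *and let $P\in\{1,2\}$.*

1. *Without the cap on code length, $\mathbb E[\hat\theta_P\mid X_1,\dots,X_N]=\bar\theta_N$.*
2. *Suppose $B\ge C(1+\log N)^3$ and $V_P^*<\infty$, and let $c$ attain the infimum in* (1). *There is a choice of $b$, depending only on $p$ and $B$, such that for every $G\in\mathcal P$, with probability at least $7/8$, the state fits in $B$ bits throughout and*
$$|\hat\theta_P-\bar\theta_N|\le C\sqrt{V_P^*/B}.$$

## 3. Information inequalities.

The results of this section hold for all $N$ and $B$, and do not need (T). The hard streams contain only ordinary records: nothing is ever deleted or cancelled.

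### 3.1. *One pass.*

When a user's first click arrives, nothing need indicate how many will follow. An algorithm must decide what to remember about that click before it knows whether the click will matter. This is the source of the tangent slope.

**PROPOSITION 2.** *Let $h:\{1,2,\dots\}\to[-1,1]$ have finite support, with $\mathbb E_+h(X)=0$ and $\mathbb E_+h(X)^2\le1/(4B)$. Then*

$$R_1(N,B)\ge\frac\pi4\,\big|\mathbb E_+[h(X)\nabla_1f(X)]\big|.$$

### 3.2. *Several passes.*

A later pass can recover the first click of any user who has been noticed. The remaining difficulty is that a user with $x$ well-separated clicks resembles $x$ users with one click each. For $x\ge2$ put

$$\delta(x)=f(x)-f(\lfloor x/2\rfloor)-f(\lceil x/2\rceil)+f(0).$$

**PROPOSITION 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\rho:\{2,3,\dots\}\to[-1/2,1/2]$ have finite support, with $\sum_xp(x)x^2\rho(x)^2\le c_0\,p(1)/(PB)$. Then*

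$$R_P(N,B)\ge\frac{p(0)}{16}\Big|\sum_{x\ge2}p(x)\rho(x)\delta(x)\Big|.$$

Informally, no algorithm learns more about counts near $x$ than it would from a sample of order $PBx^2$ whole units.

## 4. Comparison with non-streaming methods.

Let $e_N$ be the least $\varepsilon$ such that $\mathbb P\{|\bar\theta_N-\theta(G)|>\varepsilon\}\le1/8$ for all $G\in\mathcal P$. This is the error of the ordinary estimator with unlimited memory. By Chebyshev's inequality, $e_N\le4\sqrt{\mathsf{Var}f(X)/N}$.

**THEOREM 4.** *Assume* (T). *There is a constant $C$, depending only on $p$, such that the following hold for every $f$ with $\mathbb E|f(X)|<\infty$. The upper bounds require $B\ge C(1+\log N)^3$.*

1. *(One pass)*
$$\liminf_{B\to\infty}\ \inf_N\sqrt B\,R_1(N,B)\ge\frac\pi8\sqrt{V_1},\qquad R_1(N,B)\le e_N+C\sqrt{V_1^*/B}.$$
2. *(Several passes)*
$$\liminf_{PB\to\infty}\ \inf_N\sqrt{PB}\,R_P(N,B)\ge\frac1C\sqrt{V_2},\qquad R_2(N,B)\le e_N+C\sqrt{V_2^*/B}.$$

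Since $C$ does not depend on $f$, the theorem identifies the coefficient of $1/B$ in the squared error for all estimands at once, up to that constant and the weight in (1). In the same sense, a fixed number of passes beyond the second gains only a constant factor.

The first corollary shows that the emphasis on means in the streaming setting is forced.

**COROLLARY 5.** *Let $p$ be any strictly positive, nonincreasing probability mass function. If $f$ is not affine, there is $c=c(p,f)>0$ such that $R_P(N,B)\ge c/\sqrt{PB}$ for all $N,P,B\ge1$. Hence an error of order $N^{-1/2}$ requires $PB$ to be at least of order $N$.*

For affine $f$ a single counter suffices. The second corollary gives the rates for moments.

**COROLLARY 6.** *Let $p$ be nonincreasing with $p(x)\asymp x^{-\alpha-1}$, $\alpha>2$, and let $f(x)=x^k$ with $1<k<\alpha$. Fix $P\ge1$, and let $B\to\infty$ with $N\ge B^{\alpha/(\alpha-2)}$.*

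1. *If $k<1+\alpha/2$, then $R_P(N,B)\asymp B^{-1/2}$.*
2. *If $k\ge1+\alpha/2$, then $\sqrt B\,R_P(N,B)\to\infty$, and*
$$B^{-(\alpha-k)/(\alpha-2)}\ \lesssim\ R_P(N,B)\ \lesssim\ B^{-(\alpha-k)/(\alpha-2)}\log^3B.$$

*The implied constants depend on $p$, $k$ and $P$.*

Thus the second moment is available at rate $B^{-1/2}$ for every $\alpha>2$. The third, which an Edgeworth correction would need, is available at that rate exactly when $\alpha>4$. An average over a subsample has finite variance only when $\alpha>4$ and $\alpha>6$, respectively.

## 5. Future work.

We do not know how much of the logarithmic weight in (1) is necessary, and we have made no attempt to obtain practical constants. Our estimators also assume a known list of units, which they scan after the stream ends.

Condition (T) excludes lognormal tails and infinite variance. In the latter case we expect a fractional derivative to replace the tangent slope. Vector counts, such as clicks together with impressions, also remain to be treated. Finally, our lower bounds choose the order of the records, and a uniformly random order may be easier.

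## Appendix.

We write $\mathsf{KL}$ for relative entropy, $\mathsf I$ for mutual information, and $H^2(Q,Q')=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$ for squared Hellinger distance.

Both lower bounds use the usual two-point argument. Suppose two laws for the stream have count distributions $G,G'\in\mathcal P$, and that the outputs of any algorithm under them satisfy $\mathsf{KL}<1/2$. By Pinsker's inequality the total variation distance is below $1/2$. Hence

$$R_P(N,B)\ge|\theta(G)-\theta(G')|/2. \tag{3}$$

We need three lemmas. The first is a windowed form of Hardy's inequality.

**LEMMA 7.** *For a sequence $\phi$ and an integer $w\ge1$, let $\Phi_w(x)=\sum_{(x-w)_+<y\le x}|\phi(y)|$. Then*

$$\sum_{x\ge1}p(x)\Phi_w(x)^2\le2w^2\sum_{y\ge1}p(y)\phi(y)^2\min\{1,\sqrt{y/w}\}.$$

*Proof of Lemma 7.* The sum of $y^{-1/2}$ over the window is at most $2\min(x,w)/\sqrt x$. By Cauchy–Schwarz,

$$\Phi_w(x)^2\le\frac{2\min(x,w)}{\sqrt x}\sum_{(x-w)_+<y\le x}\sqrt y\,\phi(y)^2.$$

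Each $y$ belongs to the windows of $w$ values $x\ge y$. For these, $p(x)\le p(y)$ and $\min(x,w)/\sqrt x\le\min(\sqrt w,w/\sqrt y)$. Now sum over $x$. □

The next lemma is due to Jayram (2009). We include his short argument.

**LEMMA 8.** *Let $Q_T$ be probability measures indexed by the subsets of a finite set, with densities satisfying $q_Tq_{T'}=q_\emptyset q_{T\cup T'}$ for disjoint $T,T'$. Then*

$$H^2(Q_\emptyset,Q_T)\le4\sum_{t\in T}H^2(Q_\emptyset,Q_{\{t\}}).$$

*Proof of Lemma 8.* The hypothesis gives $H(Q_T,Q_{T'})=H(Q_\emptyset,Q_{T\cup T'})$ for disjoint sets. Take $n=2^l$ disjoint sets $T_a$, some possibly empty. Since $H$ is a Hilbert space distance,

$$\sum_{a<a'}H^2(Q_{T_a},Q_{T_{a'}})\le n\sum_aH^2(Q_\emptyset,Q_{T_a}).$$

A uniform perfect matching contains each pair with probability $1/(n-1)$. So merging the sets along some matching multiplies $\sum_aH^2(Q_\emptyset,Q_{T_a})$ by at most $n/(n-1)$. Start from singletons, padded with empty sets, and repeat. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. □

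The third lemma is a variant of the symmetric data processing inequality used by Hadar et al. (2019). For a law $\nu$ on $\{-1,1\}^2$, let $\mathsf I(\nu)$ be the mutual information of the two coordinates.

**LEMMA 9.** *Let $|\rho|\le1/2$ and $\mu(\xi,\eta)=(1+\rho\xi\eta)/4$. If $\nu(\xi,\eta)=\mu(\xi,\eta)a(\xi)a'(\eta)$ is a probability law with $a,a'\ge0$, then*

$$\mathsf I(\mu)-\mathsf I(\nu)\le C\rho^2H^2(\mu,\nu),$$

*where $C$ is absolute.*

*Proof of Lemma 9.* We have $\mathsf I(\mu)\le\rho^2$, and each cell of $\mu$ is at least $1/8$. If some ratio $\nu/\mu$ lies outside $[1/2,2]$, then $H^2(\mu,\nu)$ exceeds an absolute constant and we are done.

Otherwise $\nu\propto\exp(\lambda\xi\eta+u\xi+v\eta)$, where $\tanh\lambda=\rho$, $u=\frac14\sum\xi\log(\nu/\mu)$ and $v=\frac14\sum\eta\log(\nu/\mu)$. Thus $|u|,|v|\le\log2$ and $u^2+v^2\le CH^2(\mu,\nu)$.

As a function of $(\lambda,u,v)$, the mutual information is smooth, nonnegative, and zero when $\lambda=0$. It therefore equals $\lambda^2\Psi(\lambda,u,v)$ with $\Psi$ smooth. It is unchanged by $(u,v)\mapsto(-u,-v)$, so the $(u,v)$-gradient of $\Psi$ vanishes at $u=v=0$. Taylor's theorem on a compact set gives $|\Psi(\lambda,0,0)-\Psi(\lambda,u,v)|\le C(u^2+v^2)$. Finally, $|\lambda|\le2|\rho|$. □

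**Proof of Proposition 1.**

*Step 1: decomposition.* Put $e_{ij}=\tilde f(X_i)-y_{ij}$, so that $e_{i0}=0$. Since $\tilde f$ vanishes on dummy units, rearranging (2) gives

$$\hat\theta_P-\bar\theta_N=\frac{n_L}N\sum_{j=1}^L\Delta_j,\qquad \Delta_j=\mathrm{av}_{j-1}(e_{ij})-\mathrm{av}_j(e_{ij}). \tag{4}$$

If $L=0$ the sum is empty. Otherwise $n_L<4N$.

Let $\mathcal G_j$ be generated by the counts and by the samples and partitions at levels $j,\dots,L$. It determines $e_{ij}$ and $\Delta_{j+1},\dots,\Delta_L$. Given $\mathcal G_j$, the set $I_{j-1}$ is a simple random sample from $I_j$. Hence

$$\mathbb E[\Delta_j\mid\mathcal G_j]=0,\qquad \mathbb E[\Delta_j^2\mid\mathcal G_j]\le\mathrm{av}_j(e_{ij}^2)/n_{j-1}.$$

This proves part 1.

Let $E_j$ be the event $\{\mathrm{av}_j(X_i^2)\le K\}$, which belongs to $\mathcal G_j$. For $j=L,\dots,0$ these averages form a nonnegative martingale with mean at most $2\mathbb EX^2$. By the maximal inequality, all the $E_j$ hold with probability at least $31/32$.

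The variables $\Delta_j\mathbb 1_{E_j}$ are orthogonal, and $1/n_{j-1}\le Cj^44^{-j}/b$. Therefore

$$\mathbb E\Big(\sum_{j=1}^L\Delta_j\mathbb 1_{E_j}\Big)^2\le\frac Cb\sum_{j=1}^Lj^44^{-j}U_j,\qquad U_j=\mathbb E\big[\mathrm{av}_j(e_{ij}^2)\mathbb 1_{E_j}\big]. \tag{5}$$

*Step 2: the medians.* Fix $j\ge1$ and write $s=s_j$, $r=r_j$. Condition on the counts and on $I_j$, assume $E_j$, and fix $i\in I_j$.

In one partition, the bucket difference minus $X_i$ has the form $\sum_lc_lY_l$. Here the $Y_l$ are $2\cdot4^j-1$ counts sampled without replacement from the other units of $I_j$, while $c_l=\pm1$ and $\sum c_l=-1$. Its second moment is

$$\Big(\sum c_l^2\Big)\mathbb EY_1^2+\Big(1-\sum c_l^2\Big)\mathbb EY_1Y_2\le4K4^j,$$

because $\mathbb EY_1^2\le2K$ and $Y_1Y_2\ge0$.

Let $W=M_{ij}-X_i$. If $|W|\ge z$, then at least half of the $r$ independent partitions err by at least $z$. Chebyshev's inequality and a union bound give

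$$\mathbb P\{|W|\ge z\}\le2^r(4K4^j/z^2)^{r/2}=\big(s/(2z)\big)^r. \tag{6}$$

Below we bound the conditional mean of $e_{ij}^2$ by a function of $x=X_i$, and then average over $x$. A uniformly chosen member of $I_j$ has count $x\ge1$ with probability at most $2p(x)$.

*Step 3: one pass.* Let $\phi=\nabla_1f-c$ and $\hat x=(x+W-s)_+$. Put

$$J=\sum_{y\ge1}p(y)\phi(y)^2\min\{1,\sqrt{y/s}\}.$$

We claim that $U_j\le Cs^2J$.

First suppose $\hat x\le x$. Let $l\ge0$ be the least integer with $|W|\le2^ls$. Then $|e_{ij}|\le\Phi_{2^{l+1}s}(x)$, and by (6) each value of $l$ has probability at most $2^{-lr}$. Since $r\ge4$, Lemma 7 bounds the contribution of this case by $C\sum_l2^{-lr}4^ls^2J\le Cs^2J$.

Now suppose $\hat x>x$. Then $|e_{ij}|\le\sum_{y>x}|\phi(y)|\mathbb 1\{W\ge s+y-x\}$. Apply Cauchy–Schwarz with $\sum_{d\ge1}(1+d/s)^{-2}\le s$, and then (6). The conditional contribution is at most

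$$s\sum_{y>x}\phi(y)^2\,2^{-r}\Big(1+\frac{y-x}s\Big)^{2-r}.$$

Fix $y$, and average the factor $2^{-r}(1+(y-x)/s)^{2-r}$ over $x<y$.

- For $y/2\le x<y$, condition (T) gives $p(x)\le Cp(y)$. These terms total at most $Cp(y)\min(y,s)$.
- For $x<y/2$, use $r\ge\beta j+2$. The factor is at most $2^{-r}(2s/y)^\beta\le Cy^{-\beta}\le Cp(y)$, and the total probability is at most one.

This case therefore contributes at most $Cs\sum_yp(y)\phi(y)^2\min(y,s)\le Cs^2J$, which proves the claim.

Since

$$\sum_{j\ge1}j^4\min\{1,\sqrt{y2^{-j}}\}\le C(1+\log y)^5,$$

the right side of (5) is at most $CV_1^*/b$.

*Step 4: two passes.* Now $e_{ij}=\tilde f(x)\mathbb 1\{M_{ij}\le2s\}$. If $x\ge4s$, the indicator forces $|W|\ge x/2$. So by (6) its conditional probability is at most $\min\{1,(4s/x)^3\}$ for every $x\ge1$. Moreover,

$$\sum_{j\ge1}j^44^{-j}\min\{1,(4s_j/x)^3\}\le C(1+\log x)^4/x^2.$$

As $\tilde f(x)/x=\nabla_2f(x)-c$, the right side of (5) is at most $CV_2^*/b$.

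*Step 5: memory.* Counters only increase, so it is enough to bound their final code lengths. On $E_j$ the bucket totals in one partition average at most $4^j\sqrt K$. By concavity, their codes use at most $C(j+1)m_j$ bits. On $\bigcap_jE_j$ the first pass thus uses at most

$$C\sum_{j=0}^L(j+1)^2m_j\le C\big(b+(L+1)^3\big)$$

bits.

A unit recounted because of level $j$ has $X_i>s_j$ or $W\ge s_j$. On $E_j$ the latter has conditional probability at most $2^{-r_j}\le4^{-j}$. Also, $\mathbb E[\log(2+X)\mathbb 1\{X>s_j\}]\le Cj4^{-j}$ because $\mathbb EX^2<\infty$. The expected length of these counters on $E_j$ is therefore at most $Cjn_j4^{-j}=Cjm_j$. By Markov's inequality, the second pass also needs only $C(b+(L+1)^3)$ bits, outside a further event of probability $1/32$.

Since $L\le1+\log N$, the hypothesis on $B$ lets us take $b$ to be a fixed fraction of $B$. Apply Chebyshev's inequality to (5) with failure probability $1/32$, and use (4). The three failure probabilities sum to less than $1/8$. □

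**Proof of Proposition 2.** We reduce to one-way testing against independence (Ahlswede and Csiszár, 1986).

Declare each unit *active* with probability $\pi$, independently. An active unit draws $Y$ from $p$ conditioned on $\{Y\ge1\}$, and a bit $\xi\in\{0,1\}$ with $\mathbb P\{\xi=1\mid Y\}=(1+h(Y))/2$. Its count is $Y-1+\xi$.

When $h=0$, active units put mass at most $(p(x)+p(x+1))/2\le p(x)$ on $x$. Give inactive units the normalized remainder, so that the overall count law is $p$ when $h=0$. For general $h$, the count law $G_h$ lies in $\mathcal P$ and

$$\theta(G_h)-\theta(p)=\frac\pi2\,\mathbb E_+[h(X)\nabla_1f(X)].$$

The stream begins with one record from each active unit having $\xi=1$. All remaining records follow. Each part is sorted by label. Let $S$ be the state between the two parts.

Condition on the seed, the active set and the inactive counts. Their joint law does not depend on $h$. Because $\mathbb E_+h=0$, the bits $\xi_i$ are independent and fair under both hypotheses. So $S$ and $\mathbf Y=(Y_i)$ have the same marginal laws under both, and they are independent when $h=0$. The output is a randomized function of $(S,\mathbf Y)$. Hence $\mathsf{KL}\le\mathsf I(S;\mathbf Y)$, computed under $h$.

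Let $t_i=\mathbb E[2\xi_i-1\mid S,\xi_{<i}]$. Given $(S,\xi_{<i})$, the law of $Y_i$ has density $1+t_ih$ with respect to its marginal law. Bounding relative entropy by $\chi^2$, and then using Pinsker's inequality, we get

$$\mathsf I(Y_i;S,\xi_{<i})\le\mathbb E_+h^2\cdot\mathbb Et_i^2\le2\,\mathbb E_+h^2\cdot\mathsf I(\xi_i;S,\xi_{<i}).$$

The chain rule and data processing now give

$$\mathsf I(S;\mathbf Y)=\sum_i\mathsf I(Y_i;S,Y_{<i})\le\sum_i\mathsf I(Y_i;S,\xi_{<i})\le2\,\mathbb E_+h^2\cdot B\log2<\frac12.$$

Apply (3). □

**Proof of Proposition 3.** Step 2 below follows Hadar et al. (2019), and Steps 3 and 4 use the direct sum method of Bar-Yossef et al. (2004). Related combinations appear in Woodruff and Zhang (2012) and in Braverman, Garg, Ma, Nguyen and Woodruff (2016). Here the same stream is cut into a different number of blocks for each size of unit. All constants in this proof are absolute.

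*Step 1: the stream.* Records receive times in $[0,1]$ and are sorted by time. For $x\ge2$, divide $[0,1/2)$ into $\lfloor x/2\rfloor$ equal intervals and $[1/2,1]$ into $\lceil x/2\rceil$ equal intervals. Call these the *$x$-blocks*. Each has length at least $1/(x+1)$.

Choose $x_*$ beyond the support of $\rho$, and let $w_x=p(0)p(x)/2$ for $1\le x\le x_*$. Units are assigned types independently.

- With probability $w_1$, a unit has *type 1*. It draws a uniform time and a fair bit $\zeta$, and has one record at that time if $\zeta=1$ and none otherwise.
- With probability $w_x$, $2\le x\le x_*$, it has *type $x$*. It draws a uniform time in each $x$-block, and signs $(\xi,\eta)$ with law $(1+\rho(x)\xi\eta)/4$. It has records at its times before $1/2$ if $\xi=1$, and at its other times if $\eta=1$.
- Otherwise it is a *filler*, with all its records at time $0$.

When $\rho=0$, the non-filler types put mass at most $p(0)/4$ on $0$. They put mass at most $w_y/2+(w_{2y-1}+2w_{2y}+w_{2y+1})/4\le p(y)$ on $y\ge1$, where $w_x=0$ for $x>x_*$. Give fillers the normalized remainder, so that the count law is $p$ when $\rho=0$. For general $\rho$, the count law $G_\rho$ lies in $\mathcal P$ and

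$$\theta(G_\rho)-\theta(p)=\frac{p(0)}8\sum_{x\ge2}p(x)\rho(x)\delta(x). \tag{7}$$

Let $D_i$ consist of the type and times of unit $i$, together with its count if it is a filler. Let $D$ consist of all the $D_i$ and the seed. Set $\xi_i,\eta_i,\zeta_i$ to zero when they are undefined. Information quantities are computed under $\rho$.

*Step 2: reduction to single units.* Let $\Pi$ list the states at times $1/2$ and $1$ in every pass. The output is a function of $(D,\Pi)$. Write $\mathsf{KL}$ for the divergence of the law of $(D,\Pi)$ under $\rho$ from its law under $0$.

Given $D$, the type-1 bits in the two halves are independent. So the probability of any value of $\Pi$ is a function of $\boldsymbol\xi$ times a function of $\boldsymbol\eta$. When $\rho=0$, the two vectors are therefore independent given $(D,\Pi)$.

The divergence between the two laws of $(D,\boldsymbol\xi,\boldsymbol\eta,\Pi)$ is $\mathsf I(\boldsymbol\xi;\boldsymbol\eta\mid D)$. Divergence from a product law is at least the mutual information. Hence the chain rule gives

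$$\mathsf{KL}\le\mathsf I(\boldsymbol\xi;\boldsymbol\eta\mid D)-\mathsf I(\boldsymbol\xi;\boldsymbol\eta\mid D,\Pi)\le\sum_i\big[\mathsf I(\xi_i;\eta_i\mid D)-\mathsf I(\xi_i;\eta_i\mid Z_i)\big], \tag{8}$$

where $Z_i=(D,\Pi,\xi_{<i},\eta_{>i})$.

Fix a value of $D_i$ with type $x\ge2$. Let $\mu$ be the prior of $(\xi_i,\eta_i)$, and $\nu$ its posterior given $Z_i$. Given $(D,\xi_{\le i},\eta_{\ge i})$, the vectors $\xi_{>i}$ and $\eta_{<i}$ are independent, with laws not depending on $(\xi_i,\eta_i)$. So $\nu$ has the form required in Lemma 9, and the $i$th term of (8), given $D_i$, is at most $C\rho(x)^2\,\mathbb EH^2(\mu,\nu)$.

Let $\Lambda_\sigma$ be the law of $Z_i$ given $D_i$ and $(\xi_i,\eta_i)=\sigma$, and let $\bar\Lambda=\sum_\sigma\mu(\sigma)\Lambda_\sigma$. By convexity and the triangle inequality,

$$\mathbb EH^2(\mu,\nu)=\sum_\sigma\mu(\sigma)H^2(\Lambda_\sigma,\bar\Lambda)\le4\max_\sigma H^2(\Lambda_\sigma,\Lambda_{(-1,-1)}). \tag{9}$$

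The equality holds because both sides are the squared Hellinger distance between the joint law and the product of its marginals.

*Step 3: reduction to single records.* Let $\Pi^x$ list the $xP$ states at the ends of the $x$-blocks in all passes. It contains $\Pi$. Let $O_i$ consist of the seed and of $(D_k,\xi_k,\eta_k)$ for all $k\ne i$. For a set $T$ with at most one time in each $x$-block, let $Q_T$ be the law of $(O_i,\Pi^x)$ when unit $i$ has records exactly at $T$. Put

$$d_{ix}(t)=H^2(Q_\emptyset,Q_{\{t\}}).$$

Given $O_i$, the only randomness left is in the fresh coins and the type-1 bits of other units. Each of these affects the transitions of a single block. So the conditional probability of a value of $\Pi^x$ is a product over blocks, and each factor depends only on the part of $T$ in its block. Lemma 8 therefore applies to the subsets of the $x$ times of unit $i$.

Since $Z_i$ is a function of $(D_i,O_i,\Pi^x)$, the right side of (9) is at most $16\sum_td_{ix}(t)$, the sum being over those times. Averaging over $D_i$ in (8) gives

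$$\mathsf{KL}\le C\sum_{x\ge2}w_x\rho(x)^2(x+1)\sum_i\int_0^1d_{ix}(t)\,dt. \tag{10}$$

*Step 4: the memory constraint.* The law of $O_i$ does not depend on the type of unit $i$. If that unit has type 1 and time $t$, then $\zeta_i$ chooses between the same two laws $Q_\emptyset$ and $Q_{\{t\}}$. Let $\bar Q$ be their average. Since relative entropy is at least $2H^2$, the information about $\zeta_i$ is at least

$$H^2(Q_\emptyset,\bar Q)+H^2(Q_{\{t\}},\bar Q)\ge d_{ix}(t)/2.$$

The $\zeta_i$ are independent given $(D,\boldsymbol\xi,\boldsymbol\eta)$, and $\Pi^x$ takes at most $2^{xPB}$ values. Therefore

$$\frac{w_1}2\sum_i\int_0^1d_{ix}(t)\,dt\le\sum_i\mathsf I(\zeta_i;\Pi^x\mid D,\boldsymbol\xi,\boldsymbol\eta)\le xPB\log2.$$

Substituting in (10),

$$\mathsf{KL}\le\frac{C\,PB}{p(1)}\sum_{x\ge2}p(x)x^2\rho(x)^2.$$

This is below $1/2$ if $c_0$ is small enough. Now combine (3) and (7). □

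**Proof of Theorem 4.** The upper bounds follow from Proposition 1 and the definition of $e_N$.

*One-pass lower bound.* Let $c_n$ be the mean of $\nabla_1f(X)$ given $1\le X\le n$, and let

$$v_n=\mathbb E_+\big[(\nabla_1f(X)-c_n)^2\mathbb 1\{X\le n\}\big].$$

The $v_n$ increase and are at most $V_1$. If they are bounded, then so are the $c_n$, and Fatou's lemma along a convergent subsequence gives $V_1\le\lim v_n$. Thus $v_n\to V_1$ in all cases.

For fixed $n$ with $v_n>0$, take $h(x)=(4Bv_n)^{-1/2}(\nabla_1f(x)-c_n)\mathbb 1\{x\le n\}$. For large $B$ this satisfies the conditions of Proposition 2, so $R_1(N,B)\ge(\pi/8)\sqrt{v_n/B}$ for all $N$. Let $B\to\infty$ and then $n\to\infty$.

*Multi-pass lower bound.* Put $\gamma(x)=\delta(x)/x$ for $x\ge2$, and $\gamma(0)=\gamma(1)=0$. Write $\|\cdot\|$ for the norm of $L^2(p)$. In Proposition 3, take $\rho(x)$ proportional to $\delta(x)x^{-2}\mathbb 1\{x\le n\}$, scaled to meet the constraint with equality. Letting $PB\to\infty$ and then $n\to\infty$ gives

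$$\liminf_{PB\to\infty}\ \inf_N\sqrt{PB}\,R_P(N,B)\ge\|\gamma\|/C.$$

It remains to prove $V_2\le C\|\gamma\|^2$. Neither side changes when an affine function is added to $f$, so assume $f(0)=f(1)=0$.

Split $x$ into $\lfloor x/2\rfloor$ and $\lceil x/2\rceil$, and continue until all parts equal $1$. Then $f(x)$ is the sum of $z\gamma(z)$ over the nodes $z$ of this tree. The nodes at depth $l$ equal $\lfloor x/2^l\rfloor$ or $\lceil x/2^l\rceil$, and they sum to at most $x$. Hence

$$\frac{|f(x)|}x\le\sum_{l\ge0}\gamma_l(x),\qquad \gamma_l(x)=\max\big\{|\gamma(\lfloor x/2^l\rfloor)|,\ |\gamma(\lceil x/2^l\rceil)|\big\}.$$

For $l\ge1$, a given $z\ge2$ arises in this way from at most $2^{l+1}$ values of $x$, all at least $2^{l-1}z$. By (T), each has $p(x)\le A4^{1-l}p(z)$. So $\|\gamma_l\|^2\le8A2^{-l}\|\gamma\|^2$, while $\gamma_0=|\gamma|$. Minkowski's inequality now gives $\mathbb E_+[(f(X)/X)^2]\le C\|\gamma\|^2$. □

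**Proof of Corollary 5.** If $\delta$ vanishes identically, induction on $x$ shows that $f$ is affine. So $\delta(x_0)\ne0$ for some $x_0$. Apply Proposition 3 with $\rho$ equal to a small multiple of $(PB)^{-1/2}$ at $x_0$ and zero elsewhere. □

**Proof of Corollary 6.** Put $u=B^{1/(\alpha-2)}$.

*Lower bounds.* Corollary 5 gives $R_P\gtrsim B^{-1/2}$. If $k\ge1+\alpha/2$ then $V_2=\infty$, so $\sqrt B\,R_P\to\infty$ by Theorem 4.

Both halves of $x\ge2$ are at most $2x/3$, so $\delta(x)\ge(1-(2/3)^{k-1})x^k$. Let $\rho$ be a small constant on $[u,2u]$ and zero elsewhere. Since $\sum_{u\le x\le2u}p(x)x^2\asymp u^{2-\alpha}=1/B$, Proposition 3 applies and gives $R_P\gtrsim u^{k-\alpha}$.

*Upper bounds.* Keep only the first $N'=\lceil u^\alpha\rceil\le N$ units. For large $B$ we have $B\ge C(1+\log N')^3$, so we may apply the one-pass bound to $f_u(x)=\min(x,u)^k$. The truncation bias is $O(u^{k-\alpha})$ uniformly on $\mathcal P$. The other two terms satisfy

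$$e_{N'}(f_u)^2\lesssim\frac{\mathbb E\min(X,u)^{2k-2}}B,\qquad V_1^*(f_u)\lesssim\mathbb E_+\big[X^{2k-2}(1+\log X)^5\mathbb 1\{X\le u+1\}\big].$$

If $k<1+\alpha/2$, both expectations are bounded and $u^{k-\alpha}\le B^{-1/2}$. Otherwise both are $O(u^{2k-2-\alpha}\log^6u)$, and the total error is $O(u^{k-\alpha}\log^3u)$. □
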